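# Debiasing Synthetic Data for Undeclared Analyses: The Sharp Correction Factor under Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

When an accurate generator is debiased on $n$ real records for an analysis declared in advance, standard errors from $m$ synthetic records need only be multiplied by $\sqrt{1+m/n}$. We ask what this factor must become if one synthetic dataset is to serve every analysis. We allow any training or debiasing procedure whose synthetic records are drawn independently from the final generator. Our criterion is the largest mean square, on synthetic data, of a z-statistic that is valid on real data.

Suppose that the density ratio between the truth and a base generator tends uniformly to one, at a rate that is not too fast, and lies in a $d$-dimensional Sobolev ball of smoothness $\beta>d/2$. For all $m\gg n^{4\beta/(4\beta+d)}$ we find the minimax value of the criterion, including its constant. At $m=n$ it has order $n^{d/(2\beta+d)}$, compared with the value 2 for a declared analysis. It is attained by partial debiasing, with an amount of smoothing that depends on $m$. Estimates of two subgroup prevalences already force errors of this order. If only a uniform bound on the density ratio's distance from one is known, debiasing gives no first-order gain over the base generator.

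## 1 Introduction

Synthetic records inherit the estimation error of the model that generated them, and for deep generative models this error can dominate the sampling error. Decruyenaere et al. (2024) showed how to remove its leading part for a given parameter, by post-processing the generator so that it solves the corresponding efficient influence curve equation. If the generator converges faster than $n^{-1/4}$ and regularity conditions hold, the variance of the analyst's z-statistic is then inflated by only $1+m/n$.

Their strategy needs the analysis to be declared beforehand, and they leave simultaneous debiasing for future work. Yet a released dataset may be used for purposes that nobody foresaw, including analyses chosen after looking at part of it. We determine how far the strategy can be extended in this direction: what is the smallest factor that can replace $1+m/n$ for all analyses at once?

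**Related work.** The factor $1+m/n$ goes back to Raab et al. (2016) for parametric generators. Cho et al. (2024) debias one distribution for many pathwise differentiable parameters under regularity conditions. Bickel and Ritov (2003) show that a minimax density estimator cannot be efficient uniformly over all bounded means. Our lower bounds impose no accuracy requirement on the generator, and they concern the joint law of the released records.

Sample amplification (Axelrod et al., 2020, 2024) also compares a generated dataset with a real one. It allows arbitrary dependence between the outputs and asks when the two laws are close. Bi et al. (2026) obtain sharp constants for the law of a single generated record under novelty and privacy constraints. Badaracco et al. (2026) calculate when the error of a fitted parametric model becomes detectable. We work in the regime where the synthetic and real laws are far apart, and ask how much an analyst must correct for this.

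The closest result mathematically is the sharp minimax theorem for estimation over Sobolev ellipsoids (Pinsker, 1980; Efromovich and Pinsker, 1982). Its constant appears in our formula as the limit $m/n\to\infty$. When $m=O(n)$, both the constant and the optimal generator are different. When $m=o(n)$, the rate is different too.

**Contributions.** Theorem 1 gives the asymptotically exact correction factor in a local Sobolev model with $\beta>d/2$, whenever $m\gg n^{4\beta/(4\beta+d)}$. It consists of a lower bound over all procedures with independent synthetic draws and a matching reweighting of the base generator. To our knowledge, no such result was previously available. Theorem 2 shows that, in the same model, an error of this order arises with high probability in one of two sample proportions. Theorem 3 treats the model with only a uniform bound on the generator's relative error.

Section 2 states the problem and Section 3 gives the main result. Section 4 contains the two further theorems, and Section 5 discusses limitations. All proofs are in the Appendix.

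## 2 Notation and Set-Up

Let $O_1,\dots,O_n$ be independent records from $P$, with empirical distribution $\mathbb P_n$. We write $Pf=\int f\,dP$. A fixed base generator $G$ is available, for instance one trained on other data. We assume that it is an invertible transformation of uniform noise and work in the noise coordinates. Thus $G$ is uniform on $[0,1]^d$, and the density $p$ of $P$ is the density ratio $dP/dG$.

**Debiasing procedures.** A *procedure* is any measurable, possibly randomised, map from $(O_1,\dots,O_n)$ to a distribution $\widehat P_n$ on the sample space. It may depend on $m$ and on the model. Given the real data and $\widehat P_n$, the synthetic records $S_1,\dots,S_m$ are independent draws from $\widehat P_n$. Their empirical distribution is $\widetilde{\mathbb P}_m$ and their joint law is
$$Q_P=E_P\big(\widehat P_n^{\otimes m}\big).$$
This covers shifting or reweighting $G$, training a new generator on the $n$ records and then debiasing it, posterior sampling, and ensembles. Throughout, $\rho=m/n$.

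**The correction factor.** A function $Z$ of $m$ records is a *valid z-statistic at $P$* if
$$P^{\otimes m}(|Z|>t)\le \Pr\{|N(0,1)|>t\}\qquad\text{for all }t\ge0 .$$
The two-sided normal score of any valid p-value for a hypothesis that is true under $P$ is of this kind. For a model $\mathcal P$, define
$$\kappa^2(\mathcal P)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal P}\ \sup_{Z\text{ valid at }P}E_{Q_P}(Z^2).$$
For real data, the innermost supremum equals 1. Thus $\kappa$ is the counterpart of $\sqrt{1+m/n}$ when no analysis has been declared. It is governed by the minimax Kullback–Leibler divergence
$$D(\mathcal P)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal P}\mathrm{KL}\big(Q_P\,\|\,P^{\otimes m}\big).$$

**Lemma 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every $P$ and every law $Q$ of $m$ records,*
$$(2-\eta)\,\mathrm{KL}(Q\|P^{\otimes m})-C_\eta\le\sup_{Z\text{ valid at }P}E_Q(Z^2)\le(2+\eta)\,\mathrm{KL}(Q\|P^{\otimes m})+C_\eta .$$
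*In particular, $\kappa^2\sim2D$ whenever $D\to\infty$.*

**The model.** For each pair $\pm j\in\mathbb Z^d\setminus\{0\}$, let $\phi_j$ and $\phi_{-j}$ be the functions $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$. For fixed $\beta,L>0$, let
$$\mathcal P_n=\Big\{p=1+\sum_j\theta_j\phi_j:\ \sum_j|j|^{2\beta}\theta_j^2\le L^2,\ \ \|p-1\|_\infty\le\epsilon_n\Big\}.$$
We let $n\to\infty$ and assume
$$\beta>d/2,\qquad n^{-\beta/(2\beta+d)}\log n\le\epsilon_n\to0,\qquad m/n^{4\beta/(4\beta+d)}\to\infty. \tag{1}$$
The first condition is the range in which a density can be learned faster than $n^{-1/4}$. The second says that the base generator is consistent, and it permits $\epsilon_n=o(n^{-1/4})$. The third includes the usual choices $m=n$ and $m\gg n$.

## 3 Methodology

### 3.1 Partial debiasing

Debiasing for the mean of $\phi_j$ sets $\widehat P_n\phi_j=\mathbb P_n\phi_j$. We apply only a fraction $\lambda_j$ of this correction.

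A Gaussian approximation, used here only for motivation, suggests how to choose it. The synthetic z-statistic for this mean has bias $-\sqrt m(1-\lambda_j)\theta_j$ and variance $1+\rho\lambda_j^2$. Twice its divergence from $N(0,1)$ is
$$m(1-\lambda_j)^2\theta_j^2+h(\rho\lambda_j^2),\qquad h(w)=w-\log(1+w).$$
Each correction removes bias but adds noise that all the synthetic records share. An undeclared analysis can accumulate this noise over many coordinates.

To balance the two effects, put
$$H(\rho)=\int_{|x|\le1}h\big\{\rho(1-|x|^\beta)^2\big\}\,dx,\qquad T=\Big\{\frac{2\beta L^2m}{d\,H(\rho)}\Big\}^{1/(2\beta+d)},$$
and
$$\lambda_j=\big(1-|j/T|^\beta\big)_+,\qquad \check p=1+\sum_j\lambda_j(\mathbb P_n\phi_j)\,\phi_j. \tag{2}$$
Our procedure takes $\widehat P_n$ to have density $\check p$ if $\|\check p-1\|_\infty\le1/2$, and takes $\widehat P_n=G$ otherwise. It can be run by rejection sampling from $G$, without retraining.

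### 3.2 Properties

**Theorem 1.** *Under (1),*
$$\kappa^2(\mathcal P_n)\sim2D(\mathcal P_n)\sim V,\qquad V=\Big(1+\frac d{2\beta}\Big)\,H(\rho)^{\frac{2\beta}{2\beta+d}}\,\Big(\frac{2\beta L^2m}{d}\Big)^{\frac d{2\beta+d}},$$
*and procedure (2) attains this value asymptotically.*

Since $H(\rho)\asymp\min(\rho,\rho^2)$, we have
$$V\asymp m\,N^{-2\beta/(2\beta+d)},\qquad N=\frac{n^2}{\min(m,n)}. \tag{3}$$
Hence $V/(1+m/n)\to\infty$ throughout the range (1). No procedure extends the factor for declared analyses to all analyses. The lower bound also applies to every model that contains $\mathcal P_n$.

For example, when $d=\beta=1$ and $m=n$, integration gives $H(1)=14/3-2\log2-\pi$. The variance factor 2 is then replaced by $V\approx0.507\,(L^2n)^{1/3}$.

**Practical implications.** The optimal amount of debiasing depends on how many records will be released. Let $H_\infty=\int_{|x|\le1}(1-|x|^\beta)^2dx$. Pinsker's estimator, which is tuned for integrated squared error, uses the weights in (2) with cut-off
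$$T_\infty=\{2\beta L^2n/(dH_\infty)\}^{1/(2\beta+d)}.$$
Because $H(\rho)<\rho H_\infty$, inference always calls for a larger cut-off. In the example, $T/T_\infty\approx1.69$.

For $m=o(n)$ the difference affects the rate. By (3), procedure (2) performs as though it had the estimation accuracy of $n^2/m$ real records. With cut-off $T_\infty$, the worst-case variance inflation is at least of order $mn^{-2\beta/(2\beta+d)}$ (see the end of Appendix A.2). This exceeds $V$ by a factor of order $(n/m)^{2\beta/(2\beta+d)}$.

## 4 Case Studies

### 4.1 Subgroup prevalences

The definition of $\kappa$ admits complicated statistics, and a mean square can be driven by rare events. Neither is responsible for the order of $V$. For a set $A$, let $\widetilde\pi(A)$ be the proportion of the second half of the synthetic records that falls in $A$.

**Theorem 2.** *Assume (1) and fix $\alpha\in(0,1)$. There are a constant $c>0$ and a randomised rule that selects a set $A_2$ from the first half of the synthetic records, with the following property. For all large $n$ and every procedure, there exist $P\in\mathcal P_n$ and a non-random set $A_1$ such that*
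$$\Pr\Big\{\max_{l=1,2}\big|\widetilde\pi(A_l)-P(A_l)\big|\ge c\sqrt{V/m}\Big\}\ge1-\alpha .$$

The selection rule takes the cells of a grid that are over-represented relative to $G$. It uses no knowledge of $P$ or of the procedure.

On real data, both proportions admit exact binomial confidence intervals. On synthetic data, intervals widened by $\sqrt{1+m/n}$ have length $O(m^{-1/2}+n^{-1/2})=o(\sqrt{V/m})$. For large $n$, at least one of the two therefore misses its target with probability at least $1-\alpha$. A generator that smooths away the fine structure of the real data fails on $A_1$. One that retains it fails on $A_2$, because the two halves share the same noise.

### 4.2 Generator-agnostic debiasing

For a declared analysis, a sufficiently small bound on the generator's error is enough for debiasing to work. To see whether this remains true for undeclared analyses, consider
$$\mathcal B(\epsilon)=\{P:\|dP/dG-1\|_\infty\le\epsilon\}.$$

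**Theorem 3.** *For every $n\ge1$, $m\ge2$ and $\epsilon\in(0,1)$,*
$$D\{\mathcal B(\epsilon)\}=-\frac m2\log(1-\epsilon^2),$$
*and this value is attained by $\widehat P_n=G$. Consequently, if $\epsilon\to0$ and $m\epsilon^2\to\infty$, then $\kappa^2\{\mathcal B(\epsilon)\}\sim m\epsilon^2$, and ignoring the real data is asymptotically minimax.*

For instance, take $m=n$ and $\epsilon=n^{-1/3}$, which is well within the $n^{-1/4}$ requirement. The best possible factor for standard errors is then asymptotic to $n^{1/6}$.

## 5 Discussion

We have found the exact first-order cost of not declaring the analysis in a local Sobolev model with $\beta>d/2$. The guarantee of Decruyenaere et al. (2024) for declared parameters is unaffected. Our results show that some restriction on the analyses is necessary for a guarantee of that kind.

The results have four main limitations.

- They concern independent draws from the final generator. They do not cover releases whose records are adjusted jointly, or a subsample of the real data drawn without replacement.
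- The sharp constant concerns mean squares. For coverage, Theorem 2 gives a lower bound of the same order but no sharp constant. Theorem 3 also uses the sensitivity of mean squares to rare events.
- Procedure (2) uses $\beta$ and $L$, and we have not determined the constant for $\beta\le d/2$.
- We make no privacy claim for (2), although the lower bounds apply in particular to private procedures.

## A Appendix

### A.1 Preliminaries

We repeatedly use the Donsker–Varadhan inequality for probability measures $\Pi$ and $\Pi'$:
$$\int f\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log\int e^f\,d\Pi. \tag{4}$$
We also use *superadditivity*: the divergence of a joint law from a product law is at least the sum of the divergences of the corresponding marginals.

**Proof of Lemma 1.** The upper bound is (4) with $f=Z^2/(2+\eta)$, whose exponential moment under $P^{\otimes m}$ is bounded in terms of $\eta$.

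If $Q$ is not absolutely continuous with respect to $P^{\otimes m}$, then both the divergence and the supremum are infinite. Otherwise, let $\ell=dQ/dP^{\otimes m}$, and let $Z\ge0$ solve $\Pr\{|N(0,1)|>Z\}=\min(1,1/\ell)$. Markov's inequality shows that $Z$ is valid. The normal tail asymptotics give $Z^2\ge(2-\eta)\log\ell-C_\eta$. Taking expectations under $Q$ completes the proof. ∎

**Conventions.** Appendices A.2–A.4 assume (1). A quantity is *negligible* if it is smaller than every power of $1/n$, and $\doteq$ denotes equality up to a negligible term. All remainders are uniform over $P$ and over procedures. For Theorem 1 we may pass to a subsequence, so we assume that $\rho$ has a limit in $[0,\infty]$. Constants $c,C$ may depend on $\beta,d,L$, and on a bound for $\rho$ when its limit is finite.

Let $k$ be the number of frequencies with $0<|j|<T$. Since $h(w)$ increases and $h(w)/w^2$ decreases, $H(\rho)\asymp h(\rho)\asymp\min(\rho,\rho^2)$. Therefore
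$$k\asymp T^d\asymp N^{d/(2\beta+d)},\qquad V\asymp k\min(\rho,\rho^2)\asymp mT^{-2\beta}\to\infty .$$
Because $\beta>d/2$ and $n\le N\le n^2$,
$$k^2/N,\quad k/n,\quad k/m\quad\text{are all }O(n^{-c}). \tag{5}$$
For the last ratio when $m\le n$, write $k/m=(k^2/N)/(k\rho^2)$. The definition of $T$ gives
$$mL^2T^{-2\beta}=\frac d{2\beta}H(\rho)T^d,\qquad V=mL^2T^{-2\beta}+H(\rho)T^d. \tag{6}$$

We need two facts about the basis. First, if $c_j=c_{-j}$, then
$$\sum_jc_j\phi_j(x)^2=\sum_jc_j\quad\text{for every }x. \tag{7}$$
Second, the supremum norm of a trigonometric polynomial of degree at most $T$ is at most twice its largest absolute value on a fixed grid of $O(T^d)$ points. This follows from Bernstein's bound on its derivatives.

### A.2 Derivation of the upper bound in Theorem 1

Let $I$ be the mutual information between the real and the synthetic dataset. For procedure (2),
$$\mathrm{KL}(Q_P\|P^{\otimes m})=m\,E\,\mathrm{KL}(\widehat P_n\|P)-I. \tag{8}$$
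We bound the first term from above and $I$ from below. Their leading parts cancel when $\rho\to0$, so we express both through the same eigenvalues.

**Bias.** Put $\bar p=E\check p=1+\sum_j\lambda_j\theta_j\phi_j$. Since $1-\lambda_j=\min(1,|j/T|^\beta)$, the Sobolev constraint and the Cauchy–Schwarz inequality give
$$\|\bar p-p\|_2^2\le L^2T^{-2\beta},\qquad\|\bar p-p\|_\infty\le CT^{d/2-\beta}\to0 .$$
Thus $\bar p\to1$ uniformly. Its distribution $\bar P$ satisfies $2\,\mathrm{KL}(\bar P\|P)\le\{1+o(1)\}L^2T^{-2\beta}$.

**Noise.** For each $x$, the difference $\zeta(x)=\check p(x)-\bar p(x)$ is an average of $n$ independent centred variables, each bounded by $Ck$ and with variance at most $Ck$. Bernstein's inequality and the grid bound show that $\|\check p-1\|_\infty>1/2$ has negligible probability. Also
$$|E\zeta(x)^3|+E\zeta(x)^4\le Ck^2/n^2 .$$

Put $z=\zeta/\bar p$. It is the average of the $n$ independent centred vectors
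$$\sum_j\lambda_j\{\phi_j(O_i)-\theta_j\}\,\phi_j/\bar p\ \in L_2(\bar P).$$
These have norm at most $C\sqrt k$ and lie in a $k$-dimensional space of functions with $\bar P$-mean zero. Let $\psi_1,\dots,\psi_k$ be an orthonormal eigenbasis of their covariance, with eigenvalues $\nu_i>0$. Each $\psi_i$ is bounded by $C\sqrt k$.

The $\nu_i$ are the eigenvalues of $M^{1/2}\Lambda\Sigma\Lambda M^{1/2}$, where $\Lambda=\mathrm{diag}(\lambda_j)$, $\Sigma=\mathrm{Cov}_P(\phi)$ and $M=\int\phi\phi^\top/\bar p$. Both $\Sigma$ and $M$ have operator norm at most $1+o(1)$. After ordering both sequences, it follows that
$$\nu_i\le\{1+o(1)\}\lambda_i^2. \tag{9}$$

For $z\ge-1$ we have $(1+z)\log(1+z)-z\le z^2/2-z^3/6+z^4/3$. Moreover, $E\,\mathrm{KL}(\widehat P_n\|P)\doteq\mathrm{KL}(\bar P\|P)+E\,\mathrm{KL}(\widehat P_n\|\bar P)$. Hence
$$2m\,E\,\mathrm{KL}(\widehat P_n\|P)\le\{1+o(1)\}mL^2T^{-2\beta}+\rho\sum_i\nu_i+C\rho k^2/n. \tag{10}$$
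If $\rho\to\infty$, then $\rho\sum_j\lambda_j^2\sim\rho H_\infty T^d\sim H(\rho)T^d$. In that case the upper bound follows from (5), (6), (8)–(10) and $I\ge0$. From now on, $\rho$ is bounded.

**Mutual information.** We use Theorem 1.1 of Zhai (2018). If $X_1,\dots,X_n$ are i.i.d. centred vectors in $\mathbb R^k$ with $|X_i|\le B$, then $n^{-1/2}\sum_iX_i$ is within quadratic Wasserstein distance $C\sqrt k\,B(1+\log n)/\sqrt n$ of the centred Gaussian with the same covariance. Here $C$ is universal.

Let $Y_i=\sqrt n\,\bar P(z\psi_i)$. By that theorem, we can construct independent $Y_i^*\sim N(0,\nu_i)$ such that
$$e_i=E(Y_i-Y_i^*)^2\quad\text{satisfy}\quad\sum_ie_i\le Ck^2\log^2n/n .$$
We take $Y^*$ conditionally independent of the synthetic data given the real data.

Let $W_i=\sqrt m\,\widetilde{\mathbb P}_m\psi_i$. Outside an event of negligible probability, its conditional mean given the real data is $\sqrt\rho\,Y_i$. Also $E\widehat P_n\psi_i^2\doteq\bar P\psi_i^2=1$. Therefore
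$$EW_i^2\doteq1+\frac{m-1}n\nu_i\le1+\rho\nu_i,\qquad \frac{E(W_iY_i^*)}{\sqrt{\nu_i}}\doteq\sqrt\rho\,\frac{\nu_i-e_i/2}{\sqrt{\nu_i}} .$$
Since $(\nu_i-e_i/2)^2/\nu_i\ge\nu_i-e_i$, we obtain, up to a negligible term,
$$\min_a\frac{E(Y_i^*-aW_i)^2}{\nu_i}\le\frac{1+\rho e_i}{1+\rho\nu_i}.$$
Data processing and the independence of the $Y_i^*$ give $I\ge\sum_iI(Y_i^*;W_i)$. The Gaussian maximum entropy bound gives $2I(Y_i^*;W_i)\ge\log\{\nu_i/E(Y_i^*-aW_i)^2\}$ for every $a$. Thus
$$2I\ge\sum_i\log(1+\rho\nu_i)-\rho\sum_ie_i-o(1).$$

Combining this with (8) and (10),
$$2\,\mathrm{KL}(Q_P\|P^{\otimes m})\le\{1+o(1)\}mL^2T^{-2\beta}+\sum_ih(\rho\nu_i)+Ck\rho^2\,\frac{k\log^2n}m+o(1).$$
The last two terms are $o(V)$ by (5). By (9) and the monotonicity properties of $h$, the sum is at most $\{1+o(1)\}\sum_jh(\rho\lambda_j^2)$. This Riemann sum is asymptotic to $H(\rho)T^d$, because $h(\rho\lambda^2)/\rho^2$ converges uniformly in $\lambda\in[0,1]$ to a continuous, non-zero limit. Equation (6) and Lemma 1 complete the proof. ∎

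**The comparison in Section 3.2.** Take $p=1+L|j|^{-\beta}\phi_j$ with $T_\infty\le|j|\le2T_\infty$, which belongs to $\mathcal P_n$ for large $n$. With cut-off $T_\infty$, the marginal density of a synthetic record differs negligibly from 1. Superadditivity gives $\mathrm{KL}(Q_P\|P^{\otimes m})\ge cmT_\infty^{-2\beta}$, and Lemma 1 gives the stated bound.

### A.3 Derivation of the lower bound in Theorem 1

We bound the divergence below by the logarithm of a mixture likelihood ratio. We then bound that logarithm by a second use of (4), as in PAC-Bayesian arguments (Catoni, 2007). The second measure may depend on the real data. We choose it so that the unknown procedure drops out, through the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Assume first that $\rho$ is bounded. Then $V\asymp k\rho^2$ and $T^{-2\beta}\asymp k\rho/n$.

**Step 1: the prior.** Fix $\tau\in(0,1)$, on which constants may now depend. All sums over $j$ run over $J=\{j:\tau T\le|j|<T\}$, and $\theta_j=0$ outside $J$. Put
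$$w_j=\rho\lambda_j^2,\qquad b_j=\frac{w_j}{1+w_j},\qquad s_j=\frac{\lambda_jb_j}{1-\lambda_j},\qquad a_j=\rho\lambda_jb_j(1-\lambda_j).$$
Then $b_j\le\rho$ and $s_j\le C\rho$.

Define $\lambda(x)=1-|x|^\beta$, and define $a(x)$ from $\lambda(x)$ in the same way. Since $h'(w)=w/(1+w)$, we have $-x\cdot\nabla h\{\rho\lambda(x)^2\}=2\beta a(x)$. Integration by parts yields $\int_{|x|\le1}a(x)\,dx=dH(\rho)/(2\beta)$. By Riemann approximation and (6),
$$\sum_ja_j\sim(1-c_\tau)\,mL^2T^{-2\beta},\qquad\sum_jh(w_j)\sim(1-c'_\tau)\,H(\rho)T^d, \tag{11}$$
where $c_\tau,c_\tau'\in(0,1)$ tend to zero with $\tau$.

Let $\gamma$ be the density under which the $\theta_j$ are independent $N(0,s_j/n)$. Define the norm
$$\|\theta\|_*=\max\Big\{L^{-1}\Big(\sum_j|j|^{2\beta}\theta_j^2\Big)^{1/2},\ \epsilon_n^{-1}\Big\|\sum_j\theta_j\phi_j\Big\|_\infty\Big\}.$$
We claim that $\|\theta\|_*\ge1-c_\tau/4$ has negligible $\gamma$-probability.

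- The sum $\sum_j|j|^{2\beta}\theta_j^2$ is a weighted chi-squared variable with weights $O(1/k)$. Its mean is $T^{2\beta}\sum_ja_j/m\to(1-c_\tau)L^2$. It therefore exceeds $(1-c_\tau/2)L^2$ with probability at most $e^{-ck}$.
- The Gaussian variable $\sum_j\theta_j\phi_j(x)$ has variance $O(T^{-2\beta})=O(\epsilon_n^2/\log^2n)$. The grid bound then controls the supremum norm.

Let $\chi(\theta)=\min\{1,\,4(1-\|\theta\|_*)_+/c_\tau\}$, and use the prior proportional to $\chi\gamma$. It is supported on $\mathcal P_n$. From now on, $E$ averages over this prior, the real data, the procedure and the synthetic data.

**Step 2: an identity for every procedure.** Define
$$\widehat\theta_j=\widehat P_n\phi_j,\qquad R_j=\sqrt m\,(\widetilde{\mathbb P}_m\phi_j-\widehat\theta_j),\qquad W_j=\sqrt m\,(\widetilde{\mathbb P}_m\phi_j-\theta_j),$$
$$\xi_j=\frac1{\sqrt n}\sum_{i=1}^n\frac{\phi_j(O_i)}{p_\theta(O_i)},\qquad U_j=\xi_j-\frac{\sqrt n\,\theta_j}{s_j}.$$
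We have $E(\xi_j\mid\theta)=0$, $E\xi_j^2\le1+o(1)$ and $E(n\theta_j^2/s_j)\doteq1$. Given $\theta$, the real data and $\widehat P_n$, the variable $R_j$ has mean zero and variance $\widehat P_n\phi_j^2-\widehat\theta_j^2$.

The variable $\sqrt n\,U_j$ is the derivative of $\log\{\gamma(\theta)\prod_ip_\theta(O_i)\}$ with respect to $\theta_j$. The conditional mean of $\widehat\theta_j$ given the real data does not depend on $\theta$ and is bounded by $\sqrt2$. Integrating by parts in $\theta_j$ therefore gives
$$\sqrt n\,|E(U_j\widehat\theta_j)|\le C\int|\partial_j\chi|\,\gamma\doteq0 .$$
Here we used that $\chi$ is compactly supported and Lipschitz, and that $\partial_j\chi$ is polynomially bounded and vanishes outside a set of negligible probability. Also $E(U_j\theta_j)\doteq-n^{-1/2}$. Hence
$$E(U_jW_j)\doteq\sqrt\rho. \tag{12}$$

**Step 3: the variational bound.** For $t\in\mathbb R^J$, put
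$$u_t=m^{-1/2}\sum_jt_j\phi_j,\qquad K(t)=\log P_\theta e^{u_t}-P_\theta u_t .$$
Let $\Pi_\theta=\bigotimes_jN\{-\sqrt m(1-\lambda_j)\theta_j,\ w_j\}$. The statistic
$$\mathcal L_\theta=\int\exp\{\langle t,W\rangle-mK(t)\}\,\Pi_\theta(dt)$$
has mean one under $P_\theta^{\otimes m}$. By (4), the prior average of $\mathrm{KL}(Q_{P_\theta}\|P_\theta^{\otimes m})$ is at least $E\log\mathcal L_\theta$.

For each realisation, apply (4) again, now to the integral over $t$, with
$$\Pi'=\bigotimes_jN(\mu_j,b_j),\qquad\mu_j=b_j\big(\sqrt{w_j}\,U_j+R_j+\widehat\theta_j/\sqrt m\big).$$
This gives
$$\sup_{P\in\mathcal P_n}\mathrm{KL}(Q_P\|P^{\otimes m})\ge E\langle\mu,W\rangle-mE\int K\,d\Pi'-E\,\mathrm{KL}(\Pi'\|\Pi_\theta). \tag{13}$$

**Step 4: the three terms.** For the first term of (13), note that
$$E\{(R_j+\widehat\theta_j/\sqrt m)W_j\}=E(\widehat P_n\phi_j^2-\widehat\theta_j\theta_j).$$
Furthermore, $\sum_jb_jE|\widehat\theta_j\theta_j|\le Ck\rho\sqrt{\rho/n}=O(V/\sqrt m)$. Using (7) and (12),
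$$E\langle\mu,W\rangle=\sum_j(\rho\lambda_jb_j+b_j)+o(V)=\sum_j(a_j+w_j)+o(V). \tag{14}$$
The last equality uses $\rho\lambda_jb_j=a_j+w_jb_j$ and $b_j(1+w_j)=w_j$.

For the second term, $u_t(x)$ is normal under $\Pi'$, with mean $u_\mu(x)$. By (7), its variance is $\sum_jb_j/m$ for every $x$. Jensen's inequality gives
$$m\int K\,d\Pi'\le\tfrac12\sum_jb_j+mK(\mu).$$
Writing $v=u_\mu$, we also have $K(\mu)\le P_\theta(e^v-1-v)\le\tfrac12P_\theta(v^2e^{|v|})$. Explicitly,
$$\begin{aligned}v(x)={}&\mathbb P_n\Big\{\sum_j\lambda_jb_j\phi_j(x)\frac{\phi_j}{p_\theta}\Big\}+(\widetilde{\mathbb P}_m-\widehat P_n)\Big\{\sum_jb_j\phi_j(x)\phi_j\Big\}\\&-\sum_j(1-\lambda_j)\theta_j\phi_j(x)+\frac1m\sum_jb_j\widehat\theta_j\phi_j(x).\end{aligned}$$

Put $\eta_n^2=k^2\rho/n$, which is $O(n^{-c})$ by (5). Each of the first two terms is conditionally an average of independent centred variables bounded by $Ck\rho$. By Hoeffding's inequality, each is sub-Gaussian with scale $O(\eta_n)$, whatever $\widehat P_n$ is. The third term is at most $\sqrt{2k}\,L(\tau T)^{-\beta}=O(\eta_n)$ in absolute value. The fourth is at most $2k\rho/m=O(\eta_n)$.

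It follows that the contribution of $\{|v|>\sqrt{\eta_n}\}$ to $mE\,P_\theta(v^2e^{|v|})$ is negligible. Since $p_\theta\le1+\epsilon_n$ and $m\int v^2=|\mu|^2$, we get
$$2mEK(\mu)\le\{1+o(1)\}E|\mu|^2+o(1).$$
The moments in Step 2, together with (7) and $\sum_jb_j^2\widehat\theta_j^2/m=O(V/m)$, give
$$E|\mu|^2\le\sum_jb_j^2\{w_j(1+1/s_j)+1\}+o(V)=\sum_j(a_j+b_jw_j)+o(V).$$
The last sum is $O(V)$. Therefore
$$2mE\int K\,d\Pi'\le\sum_j(a_j+w_j)+o(V). \tag{15}$$

For the third term, the choice of $s_j$ makes the $j$th means of $\Pi'$ and $\Pi_\theta$ differ by $b_j(\sqrt{w_j}\,\xi_j+R_j+\widehat\theta_j/\sqrt m)$. The formula for the divergence between normal laws gives
$$2E\,\mathrm{KL}(\Pi'\|\Pi_\theta)=\sum_j\Big[\log(1+w_j)-b_j+\frac{b_j^2}{w_j}\Big\{ER_j^2+E\big(\sqrt{w_j}\,\xi_j+\widehat\theta_j/\sqrt m\big)^2\Big\}\Big].$$
The pieces of the last part satisfy
$$\sum_j\frac{b_j^2}{w_j}ER_j^2\le\sum_j\frac{b_j^2}{w_j},\qquad\sum_jb_j^2E\xi_j^2\le\sum_jb_j^2+o(V),\qquad\sum_j\frac{b_j^2\,\widehat\theta_j^2}{w_j\,m}\le\frac{2k}n,$$
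where the first bound uses (7). The cross term is $o(V)$ by Cauchy–Schwarz. Since $b_j^2/w_j+b_j^2=b_j$,
$$2E\,\mathrm{KL}(\Pi'\|\Pi_\theta)\le\sum_j\log(1+w_j)+o(V). \tag{16}$$

**Step 5: conclusion.** Substituting (14)–(16) in (13) yields
$$2D(\mathcal P_n)\ge\sum_j\{a_j+h(w_j)\}-o(V).$$
Apply (11) and (6), and let $\tau\downarrow0$. This proves $\liminf2D(\mathcal P_n)/V\ge1$ for bounded $\rho$.

If $\rho\to\infty$, fix an integer $r$ and split the synthetic records into blocks of size $rn$. Indexing by release size, superadditivity gives $D_m\ge\lfloor m/(rn)\rfloor D_{rn}$. The formula for $V$ gives
$$\frac{V_{rn}/(rn)}{V_m/m}\to\Big\{\frac{H(r)}{rH_\infty}\Big\}^{2\beta/(2\beta+d)},$$
and this limit tends to one as $r\to\infty$. The bounded case thus implies the result. Lemma 1 transfers it to $\kappa^2$. ∎

### A.4 Derivation of the bound for subgroup prevalences

We use random paired perturbations, as in lower bounds for uniformity testing (Paninski, 2008). Bi et al. (2026) likewise compare a generator's output with the posterior of a random perturbation.

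**Construction.** Divide the sample space into $k=\ell^d$ equal cubes, where $\ell=\lceil N^{1/(2\beta+d)}\rceil$. This $k$ has the same order as before. Split cube $j$ into halves $B_j^+$ and $B_j^-$. Fix a smooth function supported inside the unit cube, with integrals $1/2$ and $-1/2$ over its two halves. Let $\psi_j$ be its copy on cube $j$, with the same height. For independent uniform signs $\sigma_j$, set
$$p_\sigma=1+\delta\sum_j\sigma_j\psi_j,\qquad\delta=c_0\ell^{-\beta}.$$
Then $P_\sigma(B_j^\pm)=(1\pm\delta\sigma_j)/(2k)$.

The squared Sobolev norm of $p_\sigma-1$ is at most $C\delta^2\ell^{2\beta}$. For integer $\beta$ this follows from the disjoint supports, and otherwise by interpolation. So $P_\sigma\in\mathcal P_n$ for small $c_0\le1$ and large $n$. Below, $c$ and $C$ do not depend on $c_0$.

Put $r_0=\min(m,n)$ and $t=(kr_0)^{-1/2}$. Since $\delta^2\le c_0^2k/N$,
$$nt\delta\le c_0,\qquad\delta/(kt)\le c_0,\qquad n\delta^2/k\le1 .$$
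For fixed $c_0$, we also have $\delta^2\asymp V/m$, $r_0\delta^2\to\infty$ and $k/r_0\to0$. Define
$$\Delta_j=\widehat P_n(B_j^+)-\widehat P_n(B_j^-),\qquad\Xi=\sum_j\min(|\Delta_j|,\Delta_j^2/t).$$

**Case $\Xi\le\delta/8$.** Let $A_1=\bigcup_jB_j^{\sigma_j}$. Then
$$2\{P_\sigma(A_1)-\widehat P_n(A_1)\}=\delta-\sum_j\sigma_j\Delta_j .$$
The likelihood factorises over the cubes. Given the real data and $\widehat P_n$, the signs are therefore independent, with means
$$\bar\sigma_j=\tanh\Big[\sum_i\operatorname{artanh}\{\delta\psi_j(O_i)\}\Big].$$
Given $\sigma$, the sum in brackets has mean and variance $O(n\delta^2/k)$. Hence $E\sum_j\bar\sigma_j^2\le Cn\delta^2$. Using $\bar\sigma_j\Delta_j\le\Delta_j^2/t+t\bar\sigma_j^2$ when $|\Delta_j|\le t$, we obtain
$$\sum_j\sigma_j\Delta_j\le\Xi+t\sum_j\bar\sigma_j^2+\sum_{|\Delta_j|\le t}(\sigma_j-\bar\sigma_j)\Delta_j .$$
The middle term has expectation at most $Cc_0\delta$. The last is conditionally centred, with variance at most $t\Xi=o(\delta^2)$ in this case. Outside an event of probability $Cc_0+o(1)$, this case therefore implies $P_\sigma(A_1)-\widehat P_n(A_1)\ge\delta/4$.

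**Case $\Xi>\delta/8$.** Put $g=\lfloor r_0/(8k)\rfloor\to\infty$ and $r=2kg$. The analyst draws $M\sim\mathrm{Poisson}(r)$ and lets $A_2$ be the union of the half-cubes that contain at least $g$ of the first $M$ synthetic records. If $M>\lfloor m/2\rfloor$, the analyst takes $A_2=\emptyset$. That event has probability $o(1)$, so we may calculate with an unlimited synthetic sequence.

Condition on $\sigma$ and $\widehat P_n$. For a half-cube $B$, put $x_B=\widehat P_n(B)-1/(2k)$. The half-cubes are selected independently, with probabilities $F(x_B)$, where
$$F(x)=\Pr(\Gamma\le g+rx),\qquad\Gamma\sim\mathrm{Gamma}(g,1).$$
By Stirling's formula, the density of $\Gamma$ is at most $C/\sqrt g$ everywhere and at least $c/\sqrt g$ within $\sqrt g$ of $g$. Since $r/\sqrt g\asymp1/t$, the difference $F(x)-F(0)$ has the sign of $x$ and absolute value of order $\min(1,|x|/t)$.

The conditional mean of $\widehat P_n(A_2)-P_\sigma(A_2)$ is therefore
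$$\begin{aligned}\sum_B\{\widehat P_n(B)-P_\sigma(B)\}\{F(x_B)-F(0)\}&\ge\sum_B\Big(|x_B|-\frac\delta{2k}\Big)|F(x_B)-F(0)|\\&\ge c\,\Xi-\frac{C\delta^2}{kt}.\end{aligned}$$
For the last step, separate the terms with $|x_B|<\delta/k$, and note that one half of cube $j$ has $|x_B|\ge|\Delta_j|/2$. For small $c_0$, this mean is at least $c\delta$.

Chebyshev's inequality for $\Gamma$ gives $x^2F(x)\{1-F(x)\}\le g/r^2$. The conditional variance is thus at most $2/r+\delta^2/k=o(\delta^2)$. Outside an event of probability $o(1)$, this case implies $\widehat P_n(A_2)-P_\sigma(A_2)\ge c\delta/2$.

**Conclusion.** For both sets, $\widetilde\pi(A_l)-\widehat P_n(A_l)$ has mean square $O(1/m)=o(\delta^2)$. Choose $c_0$ so that $Cc_0<\alpha$. The bound in Theorem 2 then holds on average over $\sigma$, and hence for some $\sigma$. ∎

### A.5 Derivation of the generator-agnostic bound

Let $p=1+u$ with $|u|\le\epsilon$ and $\int u=0$. Bounding the convex function $-\log(1+u)$ by its chord on $[-\epsilon,\epsilon]$ gives $\mathrm{KL}(G\|P)\le-\frac12\log(1-\epsilon^2)$. This proves the upper bound.

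For the lower bound, fix $n$, $m$ and a procedure whose worst-case divergence $D_0$ is finite. Divide the sample space into $k$ strata of equal volume, where $k$ is now arbitrary, and halve each stratum. For independent uniform signs $\sigma_j$, let $f_\sigma$ equal $\sigma_j$ on the first half of stratum $j$ and $-\sigma_j$ on the second. Put $p_\sigma=1+\epsilon f_\sigma$, and let $q_j$ be the $\widehat P_n$-mass of stratum $j$. Expectations below include the average over $\sigma$.

Two real records share a stratum with probability $1/k$. Apply (4) to $\log k$ times the indicator that the first two records share a stratum. This gives
$$E\sum_jq_j^2\le\frac{D_0+\log2}{\log k}.$$
Given the real data and $\widehat P_n$, the signs of strata that contain no real record have mean zero. At most $n$ strata contain a real record. By Cauchy–Schwarz,
$$|Ef_\sigma(S_1)|\le\Big(nE\sum_jq_j^2\Big)^{1/2}\to0\qquad(k\to\infty).$$

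Finally, apply (4) to $-\sum_{i=1}^m\log p_\sigma(S_i)$, whose exponential has mean one under $P_\sigma^{\otimes m}$. We obtain
$$D_0\ge-mE\log p_\sigma(S_1)=-\frac m2\log(1-\epsilon^2)-m\operatorname{artanh}(\epsilon)\,Ef_\sigma(S_1).$$
Letting $k\to\infty$ proves the formula for $D\{\mathcal B(\epsilon)\}$. Lemma 1 gives the statement about $\kappa^2$. ∎
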